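\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\phis}{\phi_\sigma}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

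\title{The exact threshold of Fletcher's penalty function\\
for degenerate constrained nonlinear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{EFOSb} extend Fletcher's penalty function to problems with equality and
bound constraints, and find its threshold penalty parameter under linear
independence and strict complementarity. We show that the same function is exact
without either assumption. Under a constant-rank condition that covers all
linearly constrained problems, we determine the threshold exactly. Above it, the
original and penalized problems have locally the same stationary points and
minimizers, and no second-order condition is needed. Below it, the solution does
not minimize the penalty function. At a degenerate solution the threshold can
exceed the known eigenvalue formula. For linear constraints the correction is a
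maximum over circuits, which is NP-hard to compute. With no rank assumption, we
prove that the function is exact at every solution where the classical nonsmooth
penalty is exact, and we bound the threshold with sharp constants.
\end{abstract}

\section{Introduction}

We study an exact penalty function for the nonlinear program
\begin{equation}\label{eq:np}\tag{NP}
  \minimize_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad \ell\le x\le u,
\end{equation}
with $f:\R^n\to\R$, $c:\R^n\to\R^m$, and bounds $\ell<u$ that may be infinite.
\citet{EFOSb} adapt the penalty function of \citet{Fletcher} to \eqref{eq:np} by
weighting a least-squares multiplier estimate with the distances to the bounds.
The resulting function $\phis$ is minimized over the bounds alone.

Their main theorem assumes three continuous derivatives, the linear independence
constraint qualification (LICQ), and strict complementarity. It states that a
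second-order KKT point of \eqref{eq:np} remains one for the penalty problem exactly
when $\sigma$ is at least a certain eigenvalue, denoted here by $\sigma_H$. It also
gives a test for the feasibility of a stationary point of the penalty problem. The
authors leave the weakening of LICQ and strict complementarity as future work. The
obstacle is that the least-squares problem is singular where LICQ fails, as it does
at a degenerate vertex of a linear program.

We keep $\phis$ as it is and prove the following.
\begin{enumerate}
\item Under a constant-rank condition, each KKT point has an exact threshold
$\sigma^*$, determined by first and second derivatives at that point
(Theorem~\ref{thm:main}). For $\sigma>\sigma^*$, nearby local minimizers are
preserved, isolated or not, and there are no spurious stationary points nearby.
The multiplier set may be unbounded.
\item Under LICQ, $\sigma^*=\sigma_H$ with or without strict complementarity. For
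linear constraints, $\sigma^*=\max\{\sigma_H,\sigma_C\}$, where $\sigma_C$ is an
explicit first-order quantity (Theorem~\ref{thm:linear}). Computing $\sigma^*$ is
NP-hard even for network flow problems.
\item With no rank condition, a feasible point that minimizes $f+\rho\|c\|$ locally
over the bounds also minimizes $\phis$ locally, once $\sigma$ exceeds an explicit
bound (Theorem~\ref{thm:calm}). This covers every local solution that satisfies the
Mangasarian--Fromovitz constraint qualification (MFCQ).
\end{enumerate}

\subsection*{Paper outline}
Section~\ref{sec:penalty} defines $\phis$ on the whole box, and
section~\ref{sec:related} reviews earlier work. The threshold theorem is proved in
section~\ref{sec:properties} and specialized in section~\ref{sec:evaluate}.
Section~\ref{sec:calm} removes the rank assumption, and
section~\ref{sec:discussion} lists what remains open. Three auxiliary estimates are
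proved in Appendix~\ref{app:rank}.

\section{The penalty function}\label{sec:penalty}

Write $X=[\ell,u]$, $g=\nabla f$, and $A=\nabla c\in\R^{n\times m}$. For $\sigma>0$,
the function of \citet{EFOSb} is
\begin{equation}\label{eq:phi}
  \phis(x):=f(x)-c(x)^Ty_\sigma(x),\qquad
  y_\sigma(x)\in\argmin_y\ \tfrac12\|A(x)y-g(x)\|_{Q(x)}^2+\sigma c(x)^Ty,
\end{equation}
where $\|v\|_Q^2=v^TQv$ and $Q(x)=\diag(q_j(x_j))$. Each $q_j$ is a smoothed version
of $\min\{x_j-\ell_j,u_j-x_j\}$, and $q_j=1$ if $x_j$ has no bounds. We use only
that $q_j$ is continuously differentiable, positive on $(\ell_j,u_j)$, and equal to
$x_j-\ell_j$ or $u_j-x_j$ near the corresponding finite bound. The penalty problem is
\begin{equation}\label{eq:pp}\tag{PP}
  \minimize_{x\in X}\ \phis(x).
\end{equation}

Our assumptions, at a feasible point $x^*$, are these.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $f$ and $c$ are twice continuously differentiable.
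\item\label{A2} $A(x^*)$ has rank $m$. For every set $S$ of indices of bounds active
at $x^*$, the family $\{\nabla c_i(x),e_j\mid 1\le i\le m,\ j\in S\}$ has constant
rank for $x\in\R^n$ near $x^*$. Here $e_j$ is the $j$th coordinate vector.
\end{enumerate}
Assumption \ref{A1} holds throughout, while \ref{A2} is dropped in
section~\ref{sec:calm}. The second part of \ref{A2} is the relaxed constant-rank
condition of \citet{MS}. LICQ implies \ref{A2}. Linear constraints satisfy it at
every feasible point once redundant equations are deleted, and by
\eqref{eq:leastnorm}--\eqref{eq:primal} below this deletion does not change $\phis$.

\subsection{Singular least-squares problems}

Fix $x\in X$ and let $M=A^TQA$. The minimizers in \eqref{eq:phi} solve
$My=A^TQg-\sigma c$, so they exist exactly when $c\in\range(M)$. In that case
$c^Ty_\sigma$ is the same for all of them. Otherwise $c^Ty\to-\infty$ along a null
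direction of $M$, and we set $\phis(x)=+\infty$.

When $c\in\range(M)$, choose $w$ with $Mw=c$ and define
\begin{equation}\label{eq:wvd}
  v:=Aw,\qquad d:=-Qv,\qquad p:=x+d,\qquad \theta:=c^Tw=\sum_jq_jv_j^2 .
\end{equation}
Then $d$ is the unique solution, and $\theta$ the optimal value, of
\begin{equation}\label{eq:leastnorm}
  \minimize_d\ \sum_j d_j^2/q_j\quad\text{subject to}\quad c+A^Td=0,
\end{equation}
where a term with $q_j=0$ equals $0$ if $d_j=0$ and $+\infty$ otherwise. We put
$\theta=+\infty$ when $c\notin\range(M)$. Thus $\theta=0$ exactly at feasible points.
On bounded sets, $\|c\|=O(\|d\|)$ and $\|d\|^2=O(\theta)$.

Let $L(x,y)=f(x)-y^Tc(x)$, with gradient $g_L$ and Hessian $H_L$ in $x$. Since
$c^Ty_\sigma=w^TMy_\sigma=-g^Td-\sigma\theta$ and $c+A^Td=0$,
\begin{equation}\label{eq:primal}
  \phis(x)=f+g^Td+\sigma\theta=L(x,y)+g_L(x,y)^Td+\sigma\theta
  \qquad\text{for every }y\in\R^m .
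\end{equation}
The free choice of $y$ in \eqref{eq:primal} takes the place of a continuous
multiplier estimate in our proofs.

\subsection{Notation}

Translating and reflecting coordinates does not affect the construction above. We
therefore assume that $x^*=0$ and that all bounds active at $x^*$ are lower bounds.
Let $\cA$ index those bounds and let $\cF$ be its complement. Near $x^*$,
\[
  q_j=x_j\quad\text{and}\quad p_j=x_j(1-v_j)\qquad(j\in\cA).
\]
A point is \emph{interior} if $\ell<x<u$. An index set used as a subscript selects
entries or rows, and $\circ$ is the entrywise product. Put $A_*=A(0)$, $Q_*=Q(0)$, and
\[
  z(y):=g_L(0,y),\qquad H(y):=H_L(0,y),\qquad T(x,w):=\sum_iw_i\nabla^2c_i(x).
\]
We use the sets
\begin{align*}
  \cY&:=\{y\mid z(y)_\cF=0\}, & \Lambda&:=\{y\in\cY\mid z(y)\ge0\},\\
  \cV&:=\{v\in\range(A_*)\mid v_\cF=0\}, & \cD&:=\range(Q_*A_*),
\end{align*}
and the norm $\|d\|_*^2=\sum_{j\in\cF}d_j^2/q_j(0)$ on $\cD$. The point $x^*$ is a KKT
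point if $\Lambda\ne\emptyset$. We then fix $y^*\in\Lambda$ and write $z^*=z(y^*)$ and
$H_*=H(y^*)$.

Under \ref{A2}, $A_I(x)$ has constant rank near $0$ for each $I\supseteq\cF$. The
orthogonal projectors onto the ranges and null spaces of $A_I(x)$ and its transpose
are then continuously differentiable.

We usually omit the index of a sequence, and $O(\cdot)$ and $o(\cdot)$ refer to the
sequence at hand. If $x\to0$, $d\to0$, and $y$ is bounded, Taylor's theorem turns
\eqref{eq:primal} into
\begin{equation}\label{eq:taylor}
  \phis(x)=L(p,y)-\tfrac12d^TH(y)d+\sigma\theta+o(\theta).
\end{equation}

\section{Related work on exact penalty functions}\label{sec:related}

The classical differentiable exact penalties for inequality constraints
\citep{DG,Lucidi} rely on linear independence to obtain a smooth multiplier
estimate. For equality constraints under LICQ, \citet{EFOSa} give the eigenvalue
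threshold, and \citet{GEB} relate approximate critical points of Fletcher's augmented
Lagrangian to those of the original problem.

The closest result after \citet{EFOSb} that we know of is that of \citet{XTWT}. They
replace the box by a closed convex set and use a different, constraint-dissolving
penalty function. For sufficiently large parameters they obtain local equivalence of
first- and second-order stationary points without strict complementarity. Their
constraint qualification permits redundant equations, but it forces the multiplier of
the set constraint to be unique. For a box and a Jacobian of rank $m$, it is LICQ.
\citet{JLSS} work under a much weaker asymptotic regularity condition. Given a
constraint-dissolving map, they prove equivalence of stationarity at feasible points
and use it in an inexact penalty method. \citet{LSJ} construct such a map from a
regularized form of $x\mapsto x+d$, under a nondegeneracy condition that makes their
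counterpart of $M$ positive definite. In our results $M(x^*)$ may be singular and the
bound multipliers need not be unique.

The nonsmooth penalty $f+\rho\|c\|$ needs much less. It is locally exact under MFCQ
\citep{HM}, and its exactness is equivalent to calmness \citep{Burke}.
Theorem~\ref{thm:calm} transfers this range of applicability to $\phis$.

We use several known ideas. Lemma~\ref{lem:rank}(i) extends the bound on weighted
projections of \citet{Dikin}, \citet{Stewart}, and \citet{Todd} to a varying matrix,
following Stewart's sign argument. Lemma~\ref{lem:rank}(ii) is a variant of the
constant-rank error bounds of \citet{Janin} and \citet{MS}. Section~\ref{sec:calm}
uses a necessary condition of Levitin--Miljutin--Osmolovskii type \citep{Ioffe}, and
passes from local to global exactness in the manner of \citet{Dolgopolik}. We prove
the versions that we need.

\section{Properties of the penalty function}\label{sec:properties}

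Assume \ref{A2}. At interior points near $x^*$ the matrix $M$ is invertible, and
$\phis=f-c^Ty_0+\sigma\theta$ with $y_0=M^{-1}A^TQg$ and $\theta=c^TM^{-1}c$. Let
$\zeta=g-Ay_0$ and $q'=(q_j'(x_j))_j$. Differentiating $A^TQ\zeta=0$ and multiplying
by $w$ gives
$(\nabla y_0)c=T(x,w)Q\zeta+q'\circ v\circ\zeta-H_L(x,y_0)d$. Also
$\nabla\theta=2v-q'\circ v\circ v+2T(x,w)d$. Hence
\begin{equation}\label{eq:grad}
  \nabla\phis=\zeta\circ(\one-q'\circ v)+\sigma v\circ(2\cdot\one-q'\circ v)
  +H_L(x,y_0)d+T(x,w)(2\sigma d-Q\zeta).
\end{equation}
At boundary points where $M$ is singular, $\phis$ need not be differentiable.

\begin{definition}[Stationary points of \eqref{eq:pp}]
A point $\bar x\in X$ is \emph{stationary} if $\phis(\bar x)<\infty$ and
$\phis(x)\ge\phis(\bar x)-o(\|x-\bar x\|)$ as $x\to\bar x$ in $X$.
\end{definition}

This is the KKT condition for \eqref{eq:pp} wherever $\phis$ is differentiable, and
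every local minimizer with finite value satisfies it.

\begin{definition}[Threshold]\label{def:threshold}
Let $x^*$ be a KKT point. A number $\tau\ge0$ is \emph{admissible} if, for every
$(d,v)\in\cD\times\cV$, some $y\in\cY$ satisfies
\begin{subequations}\label{eq:adm}
\begin{align}
  \tfrac12d^TH(y)d&\le\tau\|d\|_*^2,\label{eq:adm-d}\\
  z_j(y)(v_j-1)&\le\tau v_j^2\qquad(j\in\cA).\label{eq:adm-v}
\end{align}
\end{subequations}
The \emph{threshold} $\sigma^*$ is the infimum of the admissible numbers.
\end{definition}

The vector $y$ may depend on $(d,v)$, and $z(y)$ may have negative entries. Every
$\tau>\sigma^*$ is admissible. Because $v_j-1\le v_j^2/4$, a fixed $y\in\Lambda$
serves for all $(d,v)$ when $\tau$ is large, and
\begin{equation}\label{eq:beta}
  \sigma^*\le\beta(y):=\max\Big\{\tfrac12\lambda_{\max}\big(Q_*^{1/2}H(y)Q_*^{1/2}\big),\
  \tfrac14\|z(y)\|_\infty\Big\}\qquad\text{for all }y\in\Lambda .
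\end{equation}

We need two lemmas. The first concerns only the constraints and is proved in
Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
Under \ref{A2} there is $\kappa_0$ such that the following hold for $x$ and $p$ near $0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x\in X$ and $v\in\range(A(x))$, then $\|Qv\|\le\kappa_0\|A^TQv\|$. In
particular, $\|d\|\le\kappa_0\|c\|$ when $\theta<\infty$, and $y_0$ is bounded over
interior points.
\item If $p_\cA\ge0$, there is a feasible $\hat x$ with $0\le\hat x_\cA\le p_\cA$ and
$\|\hat x-p\|\le\kappa_0\|c(p)\|$.
\item If $x$ is interior, $w\in\R^m$, and $A^TQ\zeta=0$, then
$\|T(x,w)Q\zeta\|\le\kappa_0\|Aw\|_Q\|\zeta\|_Q$.
\end{enumerate}
\end{lemma}

The second lemma compares $\phis(x)$ with the objective at a feasible point close to
$p=x+d$.

\begin{lemma}\label{lem:compare}
Let $x^*$ be a KKT point satisfying \ref{A2}, and let $\tau$ be admissible. Every
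sequence $x\to0$ in $X$ with $0<\theta<\infty$ has a subsequence with the following
properties. The vectors $v$ tend to some $\bar v\in[-\infty,\infty]^n$ whose support
$J$ lies in $\cA$. There are feasible points $\hat x$ such that $r:=p-\hat x$ satisfies
\begin{equation}\label{eq:r}
  r_J=p_J,\qquad 0\le r_j\le p_j\ \ (j\in\cA\setminus J),\qquad
  \|r\|=O(\min\{\theta,\|c(x)\|\}).
\end{equation}
For each fixed $y\in\R^m$,
\begin{subequations}
\begin{align}
  \phis(x)-f(\hat x)&=z(y)^Tr-\tfrac12d^TH(y)d+\sigma\theta+o(\theta)\label{eq:gap}\\
  &\ge(\sigma-\tau)\theta-o(\theta).\label{eq:gap-lower}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}(i), $d=O(\|c(x)\|)\to0$, so $v_\cF\to0$. Pass to a subsequence
on which $v\to\bar v$ and $d/\sqrt\theta\to\bar d$.

For $j\in J$, $|v_j|$ is bounded away from zero, so $|p_j|=x_j|1-v_j|$ is both
$O(|d_j|)$ and $O(x_jv_j^2)$. For $j\in\cA\setminus J$, eventually $p_j\ge0$. Let $p'$
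be $p$ with its entries in $J$ replaced by zero. Since $c+A^Td=0$,
\[
  \|c(p')\|=O(\|d\|^2+\|p_J\|)=O(\min\{\theta,\|c(x)\|\}).
\]
Lemma~\ref{lem:rank}(ii), applied to $p'$, gives $\hat x$ satisfying \eqref{eq:r}. Then
$L(p,y)=f(\hat x)+z(y)^Tr+o(\|r\|)$, and \eqref{eq:taylor} yields \eqref{eq:gap}.

It remains to choose $y$. We have $\bar d_\cA=0$ because $d_j^2\le q_j\theta$. By
constant rank, the limit of $v_\cF/\sqrt\theta\in\range(A_\cF(x))$ lies in
$\range(A_\cF(0))$. Thus $\bar d\in\cD$. Let $I\supseteq\cF$ index the finite entries
of $\bar v$. In the same way $\bar v_I\in\range(A_I(0))$, so some $\tilde v\in\cV$
agrees with $\bar v$ on $I$. Take $y\in\cY$ satisfying \eqref{eq:adm} for
$(\bar d,\tilde v)$, and write $z=z(y)$. By \eqref{eq:adm-d},
\[
  \tfrac12d^TH(y)d\le\tau\sum_{j\in\cF}q_jv_j^2+o(\theta).
\]
For $j\in\cF$ we have $z_j=0$. For $j\in\cA\setminus J$, \eqref{eq:adm-v} gives
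$z_j\ge0$, so $z_jr_j\ge0$. For $j\in J$, the limit of $z_j(v_j-1)/v_j^2$ is at most
$\tau$: this is \eqref{eq:adm-v} if $j\in I$, and the limit is zero otherwise. Hence
$z_jr_j=z_jx_j(1-v_j)\ge-(\tau+o(1))x_jv_j^2$. Inserting these bounds in
\eqref{eq:gap} proves \eqref{eq:gap-lower}.
\end{proof}

\begin{theorem}[Threshold at a degenerate point]\label{thm:main}
Let $x^*=0$ be a KKT point of \eqref{eq:np} satisfying \ref{A2}. If $\sigma>\sigma^*$,
there are $\delta,\kappa>0$ and a neighborhood $U$ of $x^*$ with these properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $x\in X\cap U$ there is a feasible $\hat x$ with
\[
  \|\hat x-x\|\le\kappa\|c(x)\|\quad\text{and}\quad\phis(x)\ge f(\hat x)+\delta\theta(x).
\]
\item For every interior $x\in U$ and every $\nu\ge0$ with $\nu_\cF=0$,
\[
  \theta(x)\le\kappa\big(\|\nabla\phis(x)-\nu\|^2+\nu^Tx\big).
\]
\item In $U$, the stationary points of \eqref{eq:pp} are exactly the KKT points of
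\eqref{eq:np}. The two problems also have the same local minimizers, strict local
minimizers, and local minimizers with quadratic growth in $U$.
\end{enumerate}
The threshold cannot be lowered:
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item If $0<\sigma<\sigma^*$, there are $\gamma>0$ and interior points $x\to x^*$,
$x\ne x^*$, with $\phis(x)\le\phis(x^*)-\gamma\|x-x^*\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a)--(c), fix an admissible $\tau<\sigma$.

\medskip\noindent\emph{Proof of \textup{(a)}.}
If $\theta(x)=0$, take $\hat x=x$. If $\theta(x)=\infty$, use
Lemma~\ref{lem:rank}(ii) with $p=x$. So if (a) is false, there is a sequence $x\to0$
with $0<\theta<\infty$ whose $k$th term violates it for $\kappa=k$ and $\delta=1/k$.
This contradicts Lemma~\ref{lem:compare}, because $\hat x-x=d-r=O(\|c(x)\|)$.

\medskip\noindent\emph{Proof of \textup{(b)}.}
If (b) is false, there are interior points $x\to0$ with $\theta>0$, and vectors
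$\nu\ge0$ with $\nu_\cF=0$, such that
\begin{equation}\label{eq:resid}
  \nabla\phis=\nu+e,\qquad\|e\|^2+\nu^Tx=o(\theta).
\end{equation}
We construct a direction along which the derivative of $\phis$ equals the gap
\eqref{eq:gap} up to $o(\theta)$.

First we show that $v$ is bounded. By Lemma~\ref{lem:rank}(i), $y_0$ and $\zeta$ are
bounded, $d\to0$, and $v_\cF\to0$. The least-squares property of $y_0$ gives
$\|\zeta\|_Q\le\|g-Ay^*\|_Q\to0$. Both $w$ and $\sqrt\theta$ are $O(\|v\|)$. Hence
\eqref{eq:grad} and \eqref{eq:resid} imply
\begin{equation}\label{eq:component}
  \zeta_j(1-v_j)+\sigma v_j(2-v_j)=\nu_j+o(1+\|v\|)\qquad(j\in\cA).
\end{equation}
As $\nu\ge0$, this gives $\sigma\|v\|^2=O(1+\|v\|)$. So $v$ is bounded and $\theta\to0$.

Pass to a subsequence as in Lemma~\ref{lem:compare} on which also $w\to\bar w$ and
$y_0\to\bar y$. Then $\bar v=A_*\bar w$, $\zeta\to\bar z:=z(\bar y)$, $\bar z_\cF=0$,
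and $x_J=O(\theta)$. Let $K\supseteq\cF$ be the complement of $J$. We claim that
\begin{equation}\label{eq:small}
  \sum_{j\in K}q_jv_j^2|\zeta_j|=o(\theta),\qquad\sum_{j\in K}q_jv_j\zeta_j=o(\theta).
\end{equation}
In the first sum, terms with $\bar z_j=0$ are $o(\theta)$. If $j\in K$ and
$\bar z_j\ne0$, then $j\in\cA$ and \eqref{eq:component} gives $\nu_j\to\bar z_j$, so
$q_j=x_j=O(\nu^Tx)=o(\theta)$. For the second sum, note that $A_K(0)\bar w=0$. By
constant rank there are $w'\to\bar w$ with $A_K(x)w'=0$. Put $v'=A(x)w'$. From
$(v-v')^TQ\zeta=0$, the second sum equals
$-\sum_{j\in J}x_j(v_j-v_j')\zeta_j=o(\theta)$.

Now define
\[
  s_j=x_j\quad(j\in J),\qquad s_j=r_j+\tfrac12q_jv_j\quad(j\in K).
\]
By \eqref{eq:r}, $s=-\frac12d+O(\theta)=O(\sqrt\theta)$, and $s_j=O(x_j)$ for
$j\in\cA$. Therefore \eqref{eq:resid} gives $s^T\nabla\phis=o(\theta)$.

We also evaluate $s^T\nabla\phis$ from \eqref{eq:grad}. Using $r_j=x_j(1-v_j)$ on $J$,
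$v_K\to0$, \eqref{eq:small}, and Lemma~\ref{lem:rank}(iii), we find
\begin{align*}
  \sum_js_j\zeta_j(1-q_j'v_j)&=\bar z^Tr+o(\theta),\\
  \sum_js_jv_j(2-q_j'v_j)&=\sum_{j\in J}(x_jv_j^2+2v_jr_j)+\sum_{j\in K}q_jv_j^2+o(\theta)
     =\theta+2\bar v^Tr+o(\theta),\\
  s^TH_L(x,y_0)d&=-\tfrac12d^TH(\bar y)d+o(\theta),\\
  s^TT(x,w)(2\sigma d-Q\zeta)&=-\sigma d^TT(0,\bar w)d+o(\theta).
\end{align*}
Set $y=\bar y-2\sigma\bar w$, so that $z(y)=\bar z+2\sigma\bar v$ and
$H(y)=H(\bar y)+2\sigma T(0,\bar w)$. Then, by
\eqref{eq:gap}--\eqref{eq:gap-lower},
\[
  s^T\nabla\phis=z(y)^Tr-\tfrac12d^TH(y)d+\sigma\theta+o(\theta)
  \ge(\sigma-\tau)\theta-o(\theta),
\]
which is a contradiction.

\medskip\noindent\emph{Proof of \textup{(c)}.}
Shrink $U$ to an open ball of radius less than one on which (a), (b), and
Lemma~\ref{lem:rank} hold, $A$ has rank $m$, $q_j=x_j$ for $j\in\cA$, and all bounds
other than $x_\cA\ge0$ hold strictly. Let $\bar x\in U$ be stationary. We show that
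$\bar x$ is feasible by approximating it with interior points.

Let $x_t$ be $\bar x$ with $t>0$ added to each entry in $\cA$. Since $A$ has rank $m$,
problem \eqref{eq:leastnorm} at $x_t$ has a feasible vector $d(\bar x)+O(t)$. Its cost
tends to $\theta(\bar x)$, because entries with $q_j(\bar x_j)=0$ contribute
$O(t^2)/t$. Thus $\limsup\theta(x_t)\le\theta(\bar x)$, and $d(x_t)$ is bounded. The
cost in \eqref{eq:leastnorm} is lower semicontinuous in $(d,q)$, so every limit point
of $d(x_t)$ solves \eqref{eq:leastnorm} at $\bar x$. It follows that
$d(x_t)\to d(\bar x)$, $\theta(x_t)\to\theta(\bar x)$, and $\phis(x_t)\to\phis(\bar x)$.

Given $\epsilon>0$, take a closed ball $N\subset U$ centered at $\bar x$ such that
$\phis(x)+\epsilon\|x-\bar x\|\ge\phis(\bar x)$ on $X\cap N$. For $\mu>0$, the function
\[
  \Psi_\mu(x)=\phis(x)+2\epsilon\|x-\bar x\|-\mu\sum_{j\in\cA}\log x_j
\]
attains its minimum over $\{x\in N\mid x_\cA>0\}$ at some $x^\mu$. Comparison with
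$x_t$ for $t=\mu$ gives
\[
  \phis(\bar x)+\epsilon\|x^\mu-\bar x\|\le\Psi_\mu(x^\mu)\le\phis(\bar x)+o(1)
  \qquad(\mu\downarrow0).
\]
Hence $x^\mu\to\bar x$, and eventually $\|\nabla\phis(x^\mu)-\nu\|\le2\epsilon$, where
$\nu_j=\mu/x_j^\mu$ on $\cA$ and $\nu_\cF=0$. By (b),
$\theta(x^\mu)\le\kappa(4\epsilon^2+n\mu)$. Since $\|c\|^2=O(\theta)$, letting
$\mu\downarrow0$ and then $\epsilon\downarrow0$ gives $c(\bar x)=0$. Local minimizers
of \eqref{eq:pp} in $U$ have finite value, as interior points do, so they are
stationary and hence feasible.

Now let $\bar x\in U$ be any feasible point. We have $\phis=f$ on the feasible set.
For $x\to\bar x$ in $X$, the point $\hat x$ of (a) satisfies
\[
  \|\hat x-\bar x\|=O(\|x-\bar x\|),\qquad
  \|x-\bar x\|^2\le2\|\hat x-\bar x\|^2+O(\theta(x)).
\]
Together with (a), this proves the three statements on minimizers. It also shows that
$\bar x$ is stationary for \eqref{eq:pp} if and only if
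\begin{equation}\label{eq:bstat}
  f(x)\ge f(\bar x)-o(\|x-\bar x\|)\qquad\text{for feasible }x\to\bar x .
\end{equation}
A KKT point satisfies \eqref{eq:bstat}, by first-order expansion of its Lagrangian.
Conversely, assume \eqref{eq:bstat}, and let $h$ satisfy $A(\bar x)^Th=0$ and
$\bar x+th\in X$ for small $t>0$. Lemma~\ref{lem:rank}(ii) gives feasible points
$\bar x+th+o(t)$, so $g(\bar x)^Th\ge0$. Farkas' lemma then provides KKT multipliers.

\medskip\noindent\emph{Proof of \textup{(d)}.}
Let $E=\Null(A_\cF(0))$, so that $\cY=y^*+E$ and $\cV=A_*E$. As $\sigma$ is not
admissible, there is $(\bar d,\bar v)\in\cD\times\cV$ for which \eqref{eq:adm}, with
$\tau=\sigma$ and $y=y^*+\eta$, has no solution $\eta\in E$. These inequalities are
linear in $\eta$. Farkas' lemma gives a multiplier $\alpha\ge0$ for \eqref{eq:adm-d}
and multipliers $\xi_j\ge0$ for \eqref{eq:adm-v}. After replacing $\bar d$ by
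$\sqrt\alpha\,\bar d$, they satisfy
\begin{gather}
  \sum_{j\in\cA}\xi_j(1-\bar v_j)(A_*\eta)_j=\tfrac12\bar d^TT(0,\eta)\bar d
  \qquad\text{for all }\eta\in E,\label{eq:farkas}\\
  \Gamma(\xi,\bar v):=\sigma\|\bar d\|_*^2-\tfrac12\bar d^TH_*\bar d
  +\sum_{j\in\cA}\xi_j\big(\sigma\bar v_j^2+z_j^*(1-\bar v_j)\big)<0.\notag
\end{gather}
For $\epsilon>0$, let $\xi^\epsilon_j=\xi_j+\epsilon$ on $\cA$ and
$\xi^\epsilon_\cF=0$. The points $x=-t\bar d+t^2\xi^\epsilon$ are interior and nonzero
for small $t>0$. We find the limiting behavior of the solution of $Mw=c$ along this
curve.

Let the columns of $B$ be a basis of $E^\perp$, and let those of $Z(x)$ be a
continuous basis of $\Null(A_\cF(x))$. Write $w=tBa+Z(x)b$, and multiply $Mw=c$ by
$t^{-2}[\,tB\ \ Z(x)\,]^T$. Since $A_\cF(x)Z(x)=0$, the matrix of the resulting system
for $(a,b)$ tends to the block-diagonal matrix with positive definite blocks
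\[
  B^TA_*^TQ_*A_*B\qquad\text{and}\qquad Z(0)^TA_*^T\diag(\xi^\epsilon)A_*Z(0).
\]
The first block of the right-hand side tends to $-B^TA_*^T\bar d$. For a column
$\eta(x)$ of $Z(x)$, expanding $c(0)=0$ about $x$ gives
\[
  \eta(x)^Tc(x)=(A(x)\eta(x))^Tx-\tfrac12x^TT(0,\eta(0))x+o(t^2).
\]
Only indices in $\cA$ contribute to the first term. By \eqref{eq:farkas},
\[
  t^{-2}\eta(x)^Tc(x)\to\sum_{j\in\cA}(A_*\eta(0))_j(\xi_j\bar v_j+\epsilon).
\]
Thus $(a,b)$ converges. Because $\bar d\in\range(Q_*A_*B)$, the first block of
equations gives $d/t\to\bar d$. The second says that $v$ tends to the minimizer
$v^\epsilon$ over $\cV$ of
\[
  \sum_{j\in\cA}\xi_j(v_j-\bar v_j)^2+\epsilon\sum_{j\in\cA}(v_j-1)^2 .
\]
Comparison with $\bar v\in\cV$ shows that, as $\epsilon\downarrow0$, $v^\epsilon$ stays
bounded and $v_j^\epsilon\to\bar v_j$ whenever $\xi_j>0$. We may therefore fix
$\epsilon$ with $\Gamma(\xi^\epsilon,v^\epsilon)<0$.

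Finally, $p=x+d=o(t)$, so $L(p,y^*)=f(0)+\sum_{j\in\cA}z_j^*x_j(1-v_j)+o(t^2)$. Now
\eqref{eq:taylor} gives $\phis(x)=f(0)+t^2\Gamma(\xi^\epsilon,v^\epsilon)+o(t^2)$,
while $\|x\|=O(t)$.
\end{proof}

The feasibility test of \citet{EFOSb} is $\sigma>\|A^TQ\nabla y_\sigma\|$. It applies
at any stationary point where $M$ is invertible, but its right-hand side depends on
$\sigma$, and the test can fail for every $\sigma$. For $f=0$ and $c(x)=x$ on $\R$, both
sides equal $\sigma$. Part (c) replaces the test, near $x^*$, by $\sigma>\sigma^*$. For
larger $\sigma$ the conclusion extends to a neighborhood of the whole feasible set.

\begin{corollary}
Suppose that the feasible set is compact and that \ref{A2} holds at each of its
points. Then there is a neighborhood $U$ of that set in which
Theorem~\ref{thm:main}\textup{(c)} holds for all sufficiently large $\sigma$.
\end{corollary}

\begin{proof}
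By \eqref{eq:primal}, $\phis/\sigma$ is the penalty function with parameter $1$ for the
objective $f/\sigma$. Any feasible $x^*$ is a KKT point for the zero objective, with
$y^*=0$ and with $\tau=0$ admissible. The estimates in Lemma~\ref{lem:compare} and in
the proofs of (a) and (b) use the objective only through the limits of its gradient
and Hessian at points tending to $x^*$. They therefore hold when the $k$th term of the
sequence has objective $f/\sigma_k$ with $\sigma_k\to\infty$, and $z(y)$ and $H(y)$ are
formed from the zero objective. So (a) and (b) hold for $f/\sigma$ and $\phis/\sigma$ on
one neighborhood of $x^*$, for all large $\sigma$. Part (c) follows as before, and
finitely many such neighborhoods cover the feasible set.
\end{proof}

\section{Evaluating the threshold}\label{sec:evaluate}

Let $x^*$ be a KKT point and $P$ the orthogonal projector onto
$\range(Q_*^{1/2}A_*)$. The least $\tau\ge0$ for which $y^*$ satisfies
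\eqref{eq:adm-d} on all of $\cD$ is
\[
  \sigma_H:=\tfrac12\max\big\{0,\ \lambda_{\max}(PQ_*^{1/2}H_*Q_*^{1/2}P)\big\},
\]
which is the threshold of \citet{EFOSb}.

\subsection{Independent constraints}

Define the critical cones $\cC_\phi=\{h\mid h_\cA\ge0,\ h^Tz^*=0\}$ and
$\cC=\cC_\phi\cap\Null(A_*^T)$. Without strict complementarity they need not be
subspaces.

\begin{corollary}
Under LICQ, $\sigma^*=\sigma_H$. If also $h^TH_*h\ge0$ on $\cC$, then
$h^T\nabla^2\phis(x^*)h\ge0$ on $\cC_\phi$ if and only if $\sigma\ge\sigma_H$.
\end{corollary}

\begin{proof}
LICQ gives $\cY=\{y^*\}$ and $\cV=\{0\}$, so \eqref{eq:adm-v} reduces to $z^*\ge0$ and
$\sigma^*=\sigma_H$. Also $y_\sigma$ is continuously differentiable near $0$. Since
$c(0)=0$, the gradient $\nabla\phis=g-Ay_\sigma-(\nabla y_\sigma)c$ is differentiable
at $0$, where it equals $z^*$. For $h\in\cC_\phi$ and $x=th$, we have $p^Tz^*=0$ and
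$d/t\to\bar d=-Q_*A_*M(0)^{-1}A_*^Th$. Hence \eqref{eq:taylor} gives
\[
  h^T\nabla^2\phis(0)h=(h+\bar d)^TH_*(h+\bar d)-\bar d^TH_*\bar d+2\sigma\|\bar d\|_*^2 .
\]
Sufficiency follows from $h+\bar d\in\cC$. For necessity take
$h\in\cD\subseteq\cC_\phi$, for which $\bar d=-h$.
\end{proof}

\subsection{Linear constraints}

Let $c$ be affine, with $A$ of rank $m$. The subspace $\cW=\{h_\cA\mid A^Th=0\}$ is the
orthogonal complement of $\{v_\cA\mid v\in\cV\}$. A \emph{circuit} is a nonzero vector
of $\cW$ with minimal support; there are finitely many up to scaling. Every $r\in\cW$
is a sum of circuits whose nonzero entries have the same signs as the corresponding
entries of $r$ \citep{Rockafellar}. Write $r_+=\sum_j\max\{r_j,0\}$ and
$r_-=\sum_j\max\{-r_j,0\}$. For $r\in\cW$, the number $r^Tz_\cA^*$ is independent of
the choice of $y^*$.

\begin{theorem}[Threshold for linear constraints]\label{thm:linear}
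For affine $c$ with $A$ of rank $m$, $\sigma^*=\max\{\sigma_H,\sigma_C\}$, where
$\sigma_C$ is the largest of $0$ and the numbers
\[
  \frac{-r^Tz_\cA^*}{4}\Big(\frac1{r_-}-\frac1{r_+}\Big),
  \qquad r\text{ a circuit with }0<r_-<r_+ .
\]
\end{theorem}

\begin{proof}
Here $H(y)$ does not depend on $y$, so \eqref{eq:adm-d} amounts to $\tau\ge\sigma_H$.
By Farkas' lemma, \eqref{eq:adm-v} is solvable for every $v\in\cV$ if and only if
\begin{equation}\label{eq:linear-farkas}
  r^Tz_\cA^*+\tau\sum_{j\in\cA}\xi_jv_j^2\ge0
\end{equation}
whenever $v\in\cV$, $\xi\ge0$, and $r:=\xi\circ(\one-v_\cA)\in\cW$. We show that, for
$\tau\ge0$, this is equivalent to $\tau\ge\sigma_C$.

Let $\tau\ge\sigma_C$. Decompose $r=\sum_ir^i$ into circuits as above. Put
$\xi^i_j=\xi_jr^i_j/r_j$ on $\supp r$ and $\xi^i_j=0$ elsewhere. Then $\xi^i\ge0$,
$\sum_i\xi^i\le\xi$, and $r^i=\xi^i\circ(\one-v_\cA)$. It therefore suffices to treat a
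circuit $r$. From $r^Tv_\cA=0$ we obtain
\[
  r_+-r_-=\sum_j\xi_j(1-v_j)^2>0,\qquad\sum_j\xi_jv_j^2=\sum_j\xi_j-(r_+-r_-).
\]
The Cauchy--Schwarz inequality gives $(r_++r_-)^2\le(r_+-r_-)\sum_j\xi_j$, and so
\begin{equation}\label{eq:cs}
  \sum_j\xi_jv_j^2\ge\frac{4r_+r_-}{r_+-r_-}.
\end{equation}
This implies \eqref{eq:linear-farkas} if $r_->0$. If $r_-=0$, then
$r^Tz^*_\cA\ge0$ already.

Conversely, let $r$ be a circuit with $0<r_-<r_+$ and support $S$. Put
$\gamma=(r_+-r_-)/(r_++r_-)$ and $\xi_j=|r_j|/\gamma$, and let
$v_j=1-\gamma\operatorname{sign}(r_j)$ for $j\in S$. Then $r_S^Tv_S=0$. The only vectors
of $\cW$ supported in $S$ are multiples of $r$, so $v_S$ extends to a vector
$v\in\cV$. For these choices $r=\xi\circ(\one-v_\cA)$ and \eqref{eq:cs} is an equality.
Hence \eqref{eq:linear-farkas} forces $\tau\ge\sigma_C$.
\end{proof}

\begin{example}\label{ex:lp}
Minimize $x_1$ subject to $2x_1+x_2-x_3=0$ and $x\ge0$. At $x^*=0$, MFCQ holds, the
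multiplier is unique, and $\sigma_H=0$. The circuit $(-1,2,0)$ gives $\sigma^*=1/8$.
Indeed, for $x\ne0$,
\[
  \phis(x)=\frac{x_1(3x_3-x_2)+\sigma(2x_1+x_2-x_3)^2}{4x_1+x_2+x_3},
\]
which is nonnegative on $X$ if $\sigma\ge1/8$, and negative at $(t,2t,0)$ otherwise.
So the eigenvalue formula is false without LICQ. Adding $x_1^2$ to the objective leaves
$\sigma^*$ unchanged and gives $\phi_{1/8}(t,2t,0)=-5t^2/3$. Thus exactness may hold or
fail at $\sigma=\sigma^*$.
\end{example}

\begin{corollary}\label{cor:hard}
Computing $\sigma^*$ is NP-hard, even for minimum-cost circulation problems with a
given solution. The constant $1/4$ in \eqref{eq:beta} cannot be reduced.
\end{corollary}

\begin{proof}
Take a connected graph with distinct vertices $a$ and $b$. Replace each edge by two
opposite arcs, and add an arc numbered $0$ from $a$ to $b$. Minimize $x_0$ over
circulations $x\ge0$, omitting one conservation equation. Then $x^*=0$ is a solution,
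with $y^*=0$, $z^*=e_0$, and $\sigma_H=0$.

Up to scaling, the circuits are the signed incidence vectors of simple cycles. Only
those with $r_0=-1$ can contribute to $\sigma_C$. Such a cycle consists of arc $0$,
reversed, and a simple path from $a$ to $b$. If the path has $k$ edges, then $r_-\ge1$
and $r_+\le k$, with equality when it uses forward arcs. Hence
$\sigma^*=\frac14(1-1/k^*)$, where $k^*$ is the length of a longest simple path from $a$
to $b$. Finding $k^*$ is NP-hard \citep{GJ}, and $\sigma^*\to\frac14\|z^*\|_\infty$ as
$k^*\to\infty$.
\end{proof}

\section{Dropping the rank assumption}\label{sec:calm}

We now assume only \ref{A1}, so $A$ may lose rank anywhere. Recall $\beta$ from
\eqref{eq:beta}.

\begin{theorem}[Exactness under calmness]\label{thm:calm}
Let the feasible point $x^*$ be a local minimizer of $f+\rho\|c\|$ over $X$ for some
$\rho\ge0$. Then $\Lambda_\rho=\{y\in\Lambda\mid\|y\|\le\rho\}$ is nonempty. If
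$\sigma>\max_{y\in\Lambda_\rho}\beta(y)$, there is $\delta>0$ such that
\[
  \phis(x)\ge f(x^*)+\delta\theta(x)\qquad\text{for all }x\in X\text{ near }x^* .
\]
\end{theorem}

\begin{proof}
The first-order condition for $f+\rho\|c\|$ gives some $y^*\in\Lambda_\rho$. We claim
that for each $\epsilon>0$, and all $p\in\R^n$ close enough to $0$, there are $y$ and
$\nu\ge0$ with
\begin{equation}\label{eq:lmo}
  \|y\|\le\rho,\qquad\nu_\cF=0,\qquad\|z(y)-\nu\|\le\epsilon,\qquad
  L(p,y)\ge f(0)+\nu^Tp .
\end{equation}
To see this, consider
\[
  \Phi(\xi,y)=L(p,y)+z(y)^T(\xi-p)+\epsilon\|\xi-p\|
\]
for $\xi_\cA\ge0$ and $\|y\|\le\rho$. It is convex in $\xi$ and affine in $y$, the set
of $y$ is compact, and $\Phi(\cdot,y^*)$ is coercive because $\xi^Tz^*\ge0$. So it has a
saddle point $(\xi,y)$. The inequality $\Phi(\xi,y^*)\le\Phi(0,y)$ gives
$\epsilon\|\xi-p\|=O(\|p\|)$. For small $p$, therefore, $\xi$ lies in $X$ near $0$, and
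the mean value theorem gives $L(\xi,y')\le\Phi(\xi,y')$ for all $\|y'\|\le\rho$.
Maximizing over $y'$,
\[
  f(0)\le f(\xi)+\rho\|c(\xi)\|\le\Phi(\xi,y).
\]
Optimality of $\xi$ gives a vector $e$ with $\|e\|\le\epsilon$ and
$e^T(\xi-p)=\epsilon\|\xi-p\|$, such that $\nu=z(y)+e$ satisfies $\nu\ge0$,
$\nu_\cF=0$, and $\nu^T\xi=0$. Then $\Phi(\xi,y)=L(p,y)-\nu^Tp$, which proves
\eqref{eq:lmo}.

If the theorem is false, there is a sequence $x\to0$ in $X$ whose $k$th term satisfies
$\phis(x)<f(0)+\theta/k$. Eventually $0<\theta<\infty$. By \eqref{eq:primal},
\[
  \phis(x)\ge L(x,y^*)-\|g_L(x,y^*)\|_Q\sqrt\theta+\sigma\theta,
\]
where $L(x,y^*)\to f(0)$ and $\|g_L(x,y^*)\|_Q\to0$. Hence $\theta\to0$, and so $d\to0$
and $p=x+d\to0$. Apply \eqref{eq:lmo} with $\epsilon\to0$ sufficiently slowly. On a
subsequence, $y\to\bar y\in\Lambda_\rho$ and $\nu\to z(\bar y)$. Using
$1-v_j\ge-v_j^2/4$ and $d_\cA=o(\sqrt\theta)$, we obtain
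\[
  \nu^Tp\ge-\beta(\bar y)\sum_{j\in\cA}q_jv_j^2-o(\theta),\qquad
  \tfrac12d^TH(y)d\le\beta(\bar y)\sum_{j\in\cF}q_jv_j^2+o(\theta).
\]
Now \eqref{eq:taylor} and \eqref{eq:lmo} give
$\phis(x)\ge f(0)+(\sigma-\beta(\bar y))\theta-o(\theta)$, a contradiction.
\end{proof}

\begin{corollary}
Let $X$ be bounded and \eqref{eq:np} feasible. Suppose that each global solution
satisfies the hypothesis of Theorem~\ref{thm:calm}. Then \eqref{eq:np} and
\eqref{eq:pp} have the same global minimizers for all large $\sigma$.
\end{corollary}

\begin{proof}
Let $f^*$ be the optimal value of \eqref{eq:np}. If the claim fails, there are
$\sigma_k\to\infty$ and infeasible $x^k\in X$ with $\phi_{\sigma_k}(x^k)\le f^*$. By
\eqref{eq:primal}, $\phis\ge f-C\sqrt\theta+\sigma\theta$ for a constant $C$. So
$\theta(x^k)\to0$, and a subsequence converges to a global solution.
Theorem~\ref{thm:calm} applies there for some fixed $\sigma$. As $\phis$ is
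nondecreasing in $\sigma$, eventually $\phi_{\sigma_k}(x^k)>f^*$ on that subsequence,
a contradiction.
\end{proof}

Corollary~\ref{cor:hard}, with $\rho=0$, shows that the constant $1/4$ is sharp in
Theorem~\ref{thm:calm}. The next example shows that $1/2$ is sharp as well. It also
shows that MFCQ cannot replace \ref{A2} in Theorem~\ref{thm:main}.

\begin{example}
Let $a>0$ and let $k\ge3$ be an integer. Minimize $x_1^2$ subject to
$(x_1-ax_2)^k+x_3-x_4=0$ and $x_3,x_4\ge0$. At $x^*=0$, MFCQ holds, $\Lambda=\{0\}$,
$\beta(0)=1$, and Definition~\ref{def:threshold} gives $0$. Wherever $\phis$ is finite,
$d_2=-ad_1$, and so
\[
  \phis(x)=(x_1+d_1)^2-d_1^2+\sigma\theta\ge\big(\sigma(1+a^2)-1\big)d_1^2 .
\]
Equality holds, with $d_1=-x_1\ne0$, when $x_3=x_4=0$ and
$x_1-ax_2=k(1+a^2)x_1\ne0$. Thus $x^*$ is a local minimizer of \eqref{eq:pp} exactly
when $\sigma\ge1/(1+a^2)$, and this value tends to $\beta(0)$ as $a\downarrow0$. The
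derivatives of the data at $x^*$ of order less than $k$ do not depend on $a$. Under MFCQ
alone, therefore, no formula in derivatives of a fixed order gives the true threshold.
\end{example}

\section{Discussion and concluding remarks}\label{sec:discussion}

The exactness of the penalty function of \citet{EFOSb} depends on neither LICQ nor
strict complementarity. Degeneracy has two other effects. It changes the threshold,
which becomes hard to compute, although under \ref{A2} any one multiplier gives the safe
bound \eqref{eq:beta}. It can also destroy differentiability on the boundary: in
Example~\ref{ex:lp}, $\phis$ is positively homogeneous and nonlinear.

Under \ref{A2} the function is still continuously differentiable at interior points
near $x^*$, which is where an interior solver evaluates it.
Theorem~\ref{thm:main}(b) bounds the infeasibility of such a point by its dual residual
and complementarity gap. In particular, stationary points near $x^*$ of a logarithmic
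barrier problem for \eqref{eq:pp} with small parameter $\mu$ satisfy $\|c\|^2=O(\mu)$.

Several questions are not settled here. Our results on stationary points hold near the
feasible set, and do not exclude infeasible stationary points far from it. Without
\ref{A2} we prove exactness only for minimizers. We have also not studied the
convergence rate of Newton-type methods applied to $\phis$ at a degenerate solution.

\appendix
\section{Consequences of constant rank}\label{app:rank}

\subsection{Proof of Lemma~\ref{lem:rank}(i)}

If the bound fails, there are $x\to0$ in $X$ and $v\in\range(A(x))$ such that $h=Qv$
tends to a unit vector $\bar h$ with $A_*^T\bar h=0$. Let $I=\cF\cup\supp\bar h$.
Eventually $q_j>0$ on $I$. By constant rank, there are vectors $r\to\bar h$ supported in
$I$ with $A(x)^Tr=0$. Then
\[
  0=r^Tv=\sum_{j\in I}r_jh_j/q_j .
\]
The terms with $\bar h_j\ne0$ are eventually bounded below by a positive constant. The
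others have $j\in\cF$ and tend to zero. This is a contradiction. At interior points the
bound says that $\|QAM^{-1}\|\le\kappa_0$, so $\|y_0\|\le\kappa_0\|g\|$.\qed

\subsection{Proof of Lemma~\ref{lem:rank}(ii)}

It suffices to find $\hat x$ with $c(\hat x)=0$ and the two stated inequalities, since
the remaining bounds then hold for small $p$. Suppose that this is impossible, with
constant $k$, at the $k$th term of a sequence $p\to0$. Let $x$ minimize
$\|c(x)\|+\|x-p\|/k$ over $\Omega=\{x\mid0\le x_\cA\le p_\cA\}$. Comparison with $p$
gives $\|x-p\|\le k\|c(p)\|$, so $c(x)\ne0$. Comparison with $0$ gives
$\|x-p\|\le\|p\|$, so $x\to0$.

On a subsequence, $c(x)/\|c(x)\|\to\eta$. Put $a=A_*\eta$ and $S=\supp a$. By
optimality, $-A(x)c(x)/\|c(x)\|$ is within $1/k$ of the normal cone to $\Omega$ at $x$.
Hence $S\subseteq\cA$, and eventually $x_j=0$ whenever $a_j>0$. Define
$G(x)=(c(x),x_S)$ and $\psi(x)=\eta^Tc(x)-a^Tx$. Along the sequence, for some
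$\gamma>0$,
\[
  \psi(x)=(1+o(1))\|c(x)\|+\sum_{j\in S}|a_j|x_j\ge\gamma\|G(x)\|>0 .
\]
By \ref{A2}, the Jacobian of $G$ has constant rank near $0$. The constant rank theorem
gives points $\tilde x$ with $G(\tilde x)=0$ and $\|\tilde x-x\|=O(\|G(x)\|)$. Since
$\psi(\tilde x)=0$ and $\nabla\psi(0)=0$, we obtain $\psi(x)=o(\|G(x)\|)$, a
contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:rank}(iii)}

Put $v=A(x)w$, and let $C$ denote constants independent of $x$, $w$, and $\zeta$. For
$I\supseteq\cF$, let $\Pi_I(x)$ be the orthogonal projector onto the null space $N_I(x)$
of the map $r\mapsto(A(x)^Tr,r_{I^c})$. This map has constant rank, so its
pseudoinverse is bounded and $\Pi_I$ is continuously differentiable. In particular,
\begin{equation}\label{eq:dist}
  \|r-\Pi_I(x)r\|\le C\|r_{I^c}\|\qquad\text{if }A(x)^Tr=0 .
\end{equation}
For $r\in N_I(x)$, differentiate the identity $(A(x')w)^T\Pi_I(x')r=0$ with respect to
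$x'$ at $x$. The derivative of $\Pi_I(x')r$ is supported in $I$, and so
\begin{equation}\label{eq:curv}
  \|T(x,w)r\|\le C\|v_I\|\,\|r\|\qquad\text{if }r\in N_I(x).
\end{equation}

Order $\cA=\{j_1,\dots,j_k\}$ so that $x_{j_1}\ge\dots\ge x_{j_k}$. Near $0$ these
numbers are smaller than every $q_j$ with $j\in\cF$. Let $I_0=\cF$,
$I_i=I_{i-1}\cup\{j_i\}$, and $r^i=\Pi_{I_i}(x)Q\zeta$, so that $r^k=Q\zeta$. For
$i\ge1$, the vector $r^i-r^{i-1}$ lies in $N_{I_i}(x)$. By \eqref{eq:dist} and the
ordering,
\[
  \|r^i-r^{i-1}\|\le Cx_{j_i}^{1/2}\|\zeta\|_Q,\qquad
  \|v_{I_i}\|\le x_{j_i}^{-1/2}\|v\|_Q .
\]
Also $\|r^0\|\le C\|\zeta\|_Q$ and $\|v_\cF\|\le C\|v\|_Q$. Applying \eqref{eq:curv} to
each term of $Q\zeta=r^0+\sum_{i\ge1}(r^i-r^{i-1})$ gives the result.\qed

\end{document}
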